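# A Latent Dimension Exponentially Below the Covering Number Suffices for Approximating Wasserstein-stable Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Sum-decomposable networks compress a set of $N$ elements of $[0,1]^D$ into one latent vector. For Wasserstein-stable targets, Zhou, Liang and Chen (2026) reach error $\varepsilon$ with a latent dimension of order $\varepsilon^{-(3D+4)(D+6)/2}\log(N+1/\varepsilon)$. The histogram encoder of Chen and Wang (2023) needs only a covering number of the cube. We show that the covering number is itself exponentially too large. A single encoder of width
$$\Big(\frac{(1+o(1))\sqrt D}{2\pi\varepsilon}\Big)^D,\qquad D\to\infty,$$
serves every stable target and every set size. This is smaller than the $\varepsilon$-covering number by a factor $2^{(0.6044-o(1))D}$. We also prove a lower bound in terms of the sphere-packing density, valid even for encoders chosen after the target. It shows that the optimal width is $\Theta_D(\min\{N,\varepsilon^{-D}\})$, and that any constant below $1/(2\pi)$ would yield a packing bound exponentially stronger than the Cohn–Elkies linear program. The encoder is a random projection of Gaussian density operators, and its analysis builds a transport plan from the pretty good measurement.

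## 1. Introduction

Point clouds, samples and collections of scenarios carry no natural order. A model for such data should return the same value however its input is listed. DeepSets (Zaheer et al., 2017) guarantees this by averaging a feature vector over the elements and decoding the average. The length $m$ of that vector, the *latent dimension* or *width*, limits what the model can express.

Arbitrary continuous targets require a width of order $ND$ (Syed et al., 2026). Zhou, Liang and Chen (2026) showed that targets which are Lipschitz in the Wasserstein metric can be approximated with a width logarithmic in $N$. Their open problems include lower bounds and guarantees that hold across set sizes. As Table 1 shows, the benchmark for upper bounds is in fact stronger. A smoothed histogram has a width independent of $N$, equal to a covering number of the domain (Chen & Wang, 2023).

A histogram spends one coordinate on each ball of a cover. This raises the question we study: *must a stable encoder pay for a cover of its domain, and how small can its width be?*

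*Table 1. Latent dimension for uniform error $\varepsilon\le1$. Here $V_\varepsilon$ is the volume of a ball of radius $\varepsilon$, and $\Delta_D$ is the optimal sphere-packing density of $\mathbb R^D$.*

| Study | Targets | Bound | Latent dimension |
|---|---|---|---|
| Amir et al. (2023); Dym & Gortler (2025) | continuous, exact | upper | $2ND+1$ |
| Syed et al. (2026) | continuous, all accuracies | lower | $D(N-1)$ |
| Zhou et al. (2026) | stable | upper | $\mathcal O_D(\varepsilon^{-(3D+4)(D+6)/2}\log(N+1/\varepsilon))$ |
| Chen & Wang (2023) | stable | upper | a covering number, at least $1/V_\varepsilon$ |
| **Theorem 1** | stable | upper | $2^{-(0.6044-o(1))D}/V_\varepsilon$ |
| **Theorem 2** | stable | lower | $\min\{N,\Delta_D/V_\varepsilon\}/(8D+8)-1$ |

We make two contributions.

▷ We construct an encoder whose width is exponentially smaller than the covering number. It does not depend on the target or on $N$, and it also handles the larger class of $W_2$-Lipschitz targets.

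▷ We prove a lower bound for every $N$, $D$ and $\varepsilon$. It determines the optimal width up to constants in each fixed dimension, which answers the lower-bound question of Zhou et al. (2026).

## 2. Related Work

### 2.1. Theoretical Analysis of Latent Dimension

**Continuous targets.** Every continuous permutation-invariant function on $([0,1]^D)^N$ has an exact continuous sum decomposition of width $2ND+1$ (Amir et al., 2023; Dym & Gortler, 2025). Wagstaff et al. (2022) and Syed et al. (2026) prove lower bounds by finding, through the Borsuk–Ulam theorem, two inputs with the same encoding and different target values. We follow this strategy. For a stable target, however, the two inputs must differ on most of their mass.

**Stable targets.** Zhou et al. (2026) combine multiscale random Fourier features with a McShane extension, and we keep their type of decoder. The $W_1$ sketch of Chen and Wang (2023) uses a cover of radius $\varepsilon/4$. A partition of unity allows any radius below $\varepsilon$, so we compare against the more favorable radius $\varepsilon$ throughout.

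### 2.2. Packing Bounds and Quantum Channels

**Sphere packing.** Blichfeldt (1929) proved $\Delta_D\le2^{-(1/2-o(1))D}$. OpenAI (2026) showed that the $D$-th root of the linear programming bound of Cohn and Elkies (2003) tends to $\sqrt{e/(2\pi)}=2^{-0.6044\ldots}$. Zubrilina (2026) recently improved on that bound exponentially.

**The pretty good measurement.** This measurement (Belavkin, 1975; Hausladen & Wootters, 1994) is the operator analogue of posterior sampling. Alrabiah and Guruswami (2026) used it to bound the size of a code by the capacity of a classical–quantum channel. Salmon (2026) uses multimode Gaussian states to study the corresponding bounds for spherical codes, building on the hierarchy of OpenAI (2026). The tradeoff between measurement error and entropy, the use of Gaussian states, and the constant $\sqrt{e/(2\pi)}$ thus all appear in this literature.

Those results bound the cardinality of a separated set. An encoder must do more: it must control the transport distance between *any* two measures with equal features. Our upper bound supplies this stronger statement.

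## 3. Problem Setup and Theoretical Background

### 3.1. Problem Setup: Stability and Architectures

Let $\mathcal K=[0,1]^D$ carry the Euclidean norm $|\cdot|$. Write $\mathcal P(\mathcal K)$ for its probability measures and $W_p$ for the Wasserstein distances. A multiset $X=\{x_1,\dots,x_N\}$ is identified with $\mu_X=\frac1N\sum_i\delta_{x_i}$, and these measures form $\mathcal P_N(\mathcal K)$. A DeepSets model of width $m$ is
$$\mu\mapsto\rho(\Phi(\mu)),\qquad\Phi(\mu)=\int\phi\,d\mu,$$
with a continuous encoder $\phi:\mathcal K\to\mathbb R^m$ and a continuous decoder $\rho:\mathbb R^m\to\mathbb R$.

Let $m^*(\varepsilon,N,D)$ be the least $m\ge1$ such that every function on $\mathcal P_N(\mathcal K)$ that is $1$-Lipschitz for $W_1$ lies within uniform distance $\varepsilon$ of a model of width $m$. Both $\phi$ and $\rho$ may depend on the target. Our upper bound meets a stricter requirement.

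**Definition (Universal Encoder).** An encoder is *$\varepsilon$-universal* if, for every $\mathcal S\subset\mathcal P(\mathcal K)$ and every $F:\mathcal S\to\mathbb R$ that is $L$-Lipschitz for $W_2$, some Lipschitz decoder satisfies $|F-\rho\circ\Phi|\le L\varepsilon$ on $\mathcal S$.

Since $W_1\le W_2$, the width of such an encoder bounds $m^*(\varepsilon,N,D)$ for all $N$.

### 3.2. Measure-Theoretic Reduction

To build a universal encoder, it suffices to control measures with identical encodings.

**Proposition 3.1 (Decoding).** *If $\phi$ is continuous and $\Phi(\mu)=\Phi(\nu)$ implies $W_2(\mu,\nu)<2\varepsilon$ for all $\mu,\nu\in\mathcal P(\mathcal K)$, then $\phi$ is $\varepsilon$-universal.*

Let $\mathcal N(r)$ be the least number of closed balls of radius $r$ covering $\mathcal K$. Volume comparison and Stirling's formula give
$$\mathcal N(r)\ge1/V_r,\qquad V_r=e^{o(D)}(2\pi e\,r^2/D)^{D/2}.\tag{1}$$
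An elementary construction, based on the second-moment computation behind Blichfeldt's bound, already permits balls of radius larger than $\varepsilon$.

**Proposition 3.2 (Local Means).** *For every $0<r<\sqrt2\,\varepsilon$ there is a Lipschitz $\varepsilon$-universal encoder of width $(D+1)\mathcal N(r)$.*

Both propositions are proved in Appendix A.

## 4. Main Results

### 4.1. Sufficient and Necessary Width

**Theorem 1 (Width Below the Covering Number).** *There is a sequence $\eta_D\to0$ such that, for every $D\ge1$ and $\varepsilon\in(0,1]$, there is a Lipschitz $\varepsilon$-universal encoder of width*
$$m\le\Big(\frac{(1+\eta_D)\sqrt D}{2\pi\varepsilon}\Big)^D=\Big(\frac e{2\pi}\Big)^{D/2}\frac{e^{o(D)}}{V_\varepsilon}.\tag{2}$$

**Theorem 2 (Packing Lower Bound).** *For all $N,D\ge1$ and $\varepsilon>0$,*
$$m^*(\varepsilon,N,D)+1\ \ge\ \frac1{8(D+1)}\min\Big\{N,\frac{\Delta_D}{V_\varepsilon}\Big\}.\tag{3}$$
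*This remains true if discontinuous decoders are allowed.*

We draw three consequences.

First, the dependence on $N$ and $\varepsilon$ is settled. The two theorems and the known bound $2ND+1$ give, for $\varepsilon\le1$,
$$m^*(\varepsilon,N,D)=\Theta_D\big(\min\{N,\varepsilon^{-D}\}\big).$$

Second, the covering number overstates the dependence on $D$. A maximal packing has density at least $2^{-D}$. Hence, for $\varepsilon\le1$ and $N\ge1/V_\varepsilon$,
$$2^{-(1+o(1))D}\ \le\ m^*V_\varepsilon\ \le\ 2^{-(0.6044-o(1))D},$$
whereas $\mathcal N(\varepsilon)V_\varepsilon\ge1$.

Third, the constant in (2) sits exactly at the Cohn–Elkies threshold. If $1/(2\pi)$ could be replaced by a smaller $c$, then (3) with large $N$ would give $\limsup\Delta_D^{1/D}\le c\sqrt{2\pi e}<\sqrt{e/(2\pi)}$.

**Proof Sketch.** Theorem 1 is proved in four stages.

1. *Gaussian States (Sec. 4.2).* Each point $x$ is represented by a positive operator $\sigma_x$ of trace one.
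2. *Measurement Coupling (Sec. 4.3).* For each finitely supported $\mu$, we build a Markov kernel that preserves $\mu$, moves mass only a short distance, and is linear in $\sigma_x$.
3. *Probabilistic Embeddings (Sec. 4.4).* We truncate the operators and project them at random. If $\nu$ has the same features as $\mu$, linearity shows that the kernel built for $\mu$ carries $\nu$ almost onto $\mu$, at almost the same cost.
4. *Uniform Approximation (Sec. 4.5).* We apply this construction in each ball of a coarse cover.

The operators serve only to define the coefficients of the encoder, which is an ordinary piecewise multilinear function. Theorem 2 is proved in Sec. 4.6.

### 4.2. Gaussian States

A *state* is a positive operator of trace one, and $\operatorname{Ent}$ denotes the Shannon entropy of its eigenvalues. Logarithms are natural. We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace and Hilbert–Schmidt norms.

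For a real symmetric $k\times k$ matrix $A\succ I$, let $g_A$ be the centered normal density with covariance $A$. Let $\gamma_A$ be the operator on $L^2(\mathbb R^k)$ with kernel
$$\gamma_A(q,q')=g_A\Big(\frac{q+q'}2\Big)e^{-|q-q'|^2/8}.$$
Appendix B shows that it is a state. Fix an integer $k\ge1$ and a number $T>0$, and choose
$$\theta_j=\frac{j\pi}{2(k+1)},\qquad A=\operatorname{diag}(\sec^2\theta_j)_{j=1}^k,\qquad b=\frac{(\sec\theta_j)_{j=1}^k}{\sqrt{k+1}}.$$
With the translations $(U_sf)(q)=f(q-sb)$, define
$$\sigma_x=\bigotimes_{i=1}^DU_{x_i}\gamma_AU_{x_i}^*\quad(x\in\mathbb R^D),\qquad\tau=\gamma_{A+Tbb^\top}.$$
Both the width and the error are governed by the function $G(w)=b^\top(A-w^2I)^{-1}b$ on $(-1,1)$. Put
$$\chi=\frac12\log\frac{e(1+T)}2,\qquad\beta_k=\frac2\pi\int_{-1}^1\frac{dw}{G(w)\sqrt{1-w^2}}.$$

**Lemma 4.1 (Entropy and Error Constants).** *We have $\operatorname{Ent}(\tau)-\operatorname{Ent}(\gamma_A)\le\chi$ for every $k$, and $\beta_k\to4/\pi$ as $k\to\infty$.*

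The proof is in Appendix B. From now on, $C$ denotes constants depending only on $k$ and $T$.

### 4.3. Measurement Coupling

For a finitely supported measure, write $\mu_x=\mu(\{x\})$.

**Lemma 4.2 (Short Self-coupling).** *Let $\mu$ be a finitely supported probability measure on $\mathbb R^D$. There are positive operators $E_y$, $y\in\operatorname{supp}\mu$, with $\sum_yE_y=I$, such that $\Gamma(x,y)=\mu_x\operatorname{tr}(\sigma_xE_y)$ has both marginals equal to $\mu$ and*
$$\sum_{x,y}\Gamma(x,y)|x-y|^2\le\beta_kD.$$

*Proof Sketch.* The $E_y$ form the pretty good measurement. Its cost involves geometric means of eigenvalues, which we express through weighted arithmetic means. For each weight $w$, an explicit estimator gives the bound $2/G(w)$ per coordinate. Appendix C contains the full proof.

### 4.4. Probabilistic Embeddings

Set $R=\sqrt{TD}$. On the ball of radius $R$, the states can be truncated with little loss.

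**Lemma 4.3 (Compression).** *There are an orthogonal projection $\Pi$ of finite rank $n\ge1$ and self-adjoint operators $\tilde\sigma_x=\Pi\tilde\sigma_x\Pi$ such that, whenever $|x|\le R$,*
$$\|\sigma_x-\tilde\sigma_x\|_1\le CD^{-1/4},\qquad n\|\tilde\sigma_x\|_2^2\le e^{\chi D+2D^{3/4}}.$$

The rank $n$ may be much larger than $e^{\chi D}$. After a random projection, only the product $n\|\tilde\sigma_x\|_2^2$ affects the width.

**Lemma 4.4 (Local Encoder).** *Let $Y$ be a finite nonempty subset of a ball of radius $R$. There is a map $\psi:Y\to\mathbb R^{m_0}$, with*
$$m_0=\big\lceil D^2e^{\chi D+2D^{3/4}}\log(2|Y|)\big\rceil,$$
*such that all probability measures $\mu,\nu$ on $Y$ with $\int\psi\,d\mu=\int\psi\,d\nu$ satisfy*
$$W_2(\mu,\nu)\le\sqrt{\beta_kD}+CD^{3/8}.$$

These lemmas are proved in Appendices D and E.

### 4.5. Uniform Approximation Analysis

We now prove Theorem 1. Fix $\eta\in(0,1)$, put $T=1/\eta$, and use Lemma 4.1 to choose $k$ with $\sqrt{\pi\beta_k}<2(1+\eta)$. Set
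$$\lambda=\frac{\sqrt\pi\,\varepsilon}{(1+\eta)\sqrt D},\qquad r=\lambda R\le C\varepsilon.$$
All estimates below are uniform in $\varepsilon\in(0,1]$.

**The encoder.** Let $\ell=\lceil D/\varepsilon\rceil$, and let $h_y$ be the multilinear hat functions of the grid $\{0,1/\ell,\dots,1\}^D$. They are nonnegative and sum to one. Hence $\mu^\#=\sum_y(\int h_y\,d\mu)\delta_y$ satisfies
$$W_2(\mu,\mu^\#)\le\sqrt D/\ell\le\varepsilon/\sqrt D.$$
Partition the grid into at most $\mathcal N(r)$ nonempty sets $Y_j$, each inside a ball of radius $r$. Then $|Y_j|\le(2r\ell+1)^D\le(CD)^D$. Apply Lemma 4.4 to $Y_j/\lambda$ to obtain $\psi_j$. Let $\phi$ be the concatenation of the blocks
$$\phi_j(x)=\sum_{y\in Y_j}h_y(x)\,\big(1,\psi_j(y/\lambda)\big).$$

**The error.** Suppose $\Phi(\mu)=\Phi(\nu)$. On each $Y_j$, the measures $\mu^\#$ and $\nu^\#$ have the same mass and the same integral of $\psi_j(\cdot/\lambda)$. Where this mass is positive, normalize and apply Lemma 4.4. Adding the resulting couplings with their masses gives
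$$W_2(\mu,\nu)\le\frac{2\varepsilon}{\sqrt D}+\lambda\big(\sqrt{\beta_kD}+CD^{3/8}\big)\le\varepsilon\Big(\frac{\sqrt{\pi\beta_k}}{1+\eta}+CD^{-1/8}\Big).$$
For $D\ge D_0(\eta)$ this is below $2\varepsilon$, so $\phi$ is $\varepsilon$-universal by Proposition 3.1.

**The width.** For $D\ge3$, the covering theorem of Rogers and Zong (1997) gives
$$\mathcal N(r)\le(D\log D+D\log\log D+5D)\,\operatorname{vol}(\mathcal K+B_r)/V_r,$$
where $B_r$ is the centered ball of radius $r$. For every $s>0$,
$$\operatorname{vol}(\mathcal K+B_r)\le e^{sr^2}\int_{\mathbb R^D}e^{-s\operatorname{dist}(x,\mathcal K)^2}dx=e^{sr^2}\big(1+\sqrt{\pi/s}\big)^D.$$
Taking $s=D^{2/3}$ and using (1) yields $\mathcal N(r)\le e^{o(D)}(2\pi eT\lambda^2)^{-D/2}$. Each block has at most $e^{\chi D+o(D)}$ coordinates, so
$$m\le e^{o(D)}\Big(\frac{e(1+T)/2}{2\pi eT\lambda^2}\Big)^{D/2}=e^{o(D)}\Big(\frac{(1+\eta)^{3/2}\sqrt D}{2\pi\varepsilon}\Big)^D.$$

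Finally, let $m_u(\varepsilon,D)$ be the least width of a Lipschitz $\varepsilon$-universal encoder, and put
$$a_D=\sup_{0<\varepsilon\le1}\frac{2\pi\varepsilon}{\sqrt D}\,m_u(\varepsilon,D)^{1/D}.$$
Each $a_D$ is finite by Proposition 3.2. Since $\eta$ was arbitrary, $\limsup a_D\le1$. Theorem 1 follows with $\eta_D=\max\{a_D-1,0\}$. ∎

### 4.6. Lower Bound Analysis

Carathéodory's theorem moves a measure onto $m+1$ points without changing its encoding. The new weights, however, need not be multiples of $1/N$. Approximate rounding is of no use, because the decoder can be arbitrarily steep. The next lemma corrects the rounding error exactly, using $2m$ spare points.

**Lemma 4.5 (Exact Rounding).** *Let $\phi:\mathcal K\to\mathbb R^m$ be continuous, and let*
$$\mathcal A_n=\Big\{\sum_{i=1}^n\big(\phi(a_i)-\phi(a_i')\big):a_i,a_i'\in\mathcal K\Big\}.$$
*If $e_1,\dots,e_m\in\mathcal A_1$ and $t\in[0,1]^m$, then $\sum_jt_je_j\in\mathcal A_{2m}$.*

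The proof is in Appendix F. We use the lemma to prove Theorem 2.

**The target.** Put $r=(1+1/D)\varepsilon$. Choose a largest set of *sites* in $\mathcal K$ with pairwise distances at least $2r$, and let $M$ be its size. In any packing of balls of radius $r$, each unit cube holds at most $M$ centers. Therefore $\Delta_D\le MV_r\le eMV_\varepsilon$.

Let $X_*$ be a multiset of $N$ sites, each used at most $N/M+1$ times. Define
$$F(\mu)=\sup\Big\{\int g\,d(\mu_{X_*}-\mu):\ g\text{ is 1-Lipschitz},\ 0\le g\le2r\Big\}.$$
By Kantorovich–Rubinstein duality, $F$ is $1$-Lipschitz for $W_1$.

Let $\phi$ be any continuous encoder for which $m+1$ is smaller than the right side of (3). Then $2m<N$ and
$$(m+1)\Big(\frac1M+\frac5N\Big)<\frac{e+5}{8(D+1)}<\frac1{D+1}.\tag{4}$$

**The collision.** Delete $2m$ elements from $X_*$ to obtain $X_0$. By Carathéodory's theorem, there are sites $z_0,\dots,z_m$ and weights $c_j\ge0$ with
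$$\sum_jc_j=N-2m,\qquad\sum_{x\in X_0}\phi(x)=\sum_jc_j\phi(z_j).$$
Let $Y_0$ contain $\lfloor c_j\rfloor$ copies of $z_j$ for each $j\ge1$, and enough copies of $z_0$ to have size $N-2m$. By Lemma 4.5, there are $a_i,a_i'\in\mathcal K$ with
$$\sum_{X_0}\phi-\sum_{Y_0}\phi=\sum_{j=1}^m(c_j-\lfloor c_j\rfloor)\big(\phi(z_j)-\phi(z_0)\big)=\sum_{i=1}^{2m}\big(\phi(a_i)-\phi(a_i')\big).$$
Add the points $a_i'$ to $X_0$ and the points $a_i$ to $Y_0$. The resulting multisets $X$ and $Y$ have size $N$, and $\Phi(\mu_X)=\Phi(\mu_Y)$.

**The gap.** Since $X$ differs from $X_*$ in at most $2m$ elements, $F(\mu_X)\le2r\cdot2m/N$. The function $g=\min\{2r,\operatorname{dist}(\cdot,\{z_0,\dots,z_m\})\}$ vanishes on $Y_0$ and equals $2r$ at every site other than the $z_j$. Thus
$$F(\mu_Y)\ge2r\Big(1-(m+1)\Big(\frac1M+\frac1N\Big)-\frac{2m}N\Big).$$
By (4), $F(\mu_Y)-F(\mu_X)>2rD/(D+1)=2\varepsilon$. Every decoder therefore errs by more than $\varepsilon$ on $X$ or on $Y$. ∎

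## 5. Numerical Comparison

Table 2 writes each bound as $m=((c+o(1))\sqrt D/\varepsilon)^D$, for $\varepsilon\le1$ and $N\ge1/V_\varepsilon$. The entries are computed from the results above and the covering estimate of Sec. 4.5. We report no training experiments.

*Table 2. Leading constants as $D\to\infty$.*

| Bound | $c$ | $\lim D^{-1}\log_2(mV_\varepsilon)$ |
|---|---|---|
| Histogram on an optimal $\varepsilon$-cover | $0.2420$ | $0$ |
| Local means (Proposition 3.2) | $0.1711$ | $-0.5$ |
| Gaussian states (Theorem 1) | $0.1592$ | $-0.6044$ |
| Lower bound (Theorem 2 with $\Delta_D\ge2^{-D}$) | $0.1210$ | $-1$ |

## 6. Conclusion

In fixed dimension, a width of order $\min\{N,\varepsilon^{-D}\}$ is necessary and sufficient for approximating Wasserstein-stable functions. In high dimension, the optimal width is exponentially smaller than the covering number. For large sets, and up to subexponential factors, the normalized width $m^*V_\varepsilon$ lies between the sphere-packing density and its Cohn–Elkies bound. Appendix G describes what remains open.

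# Appendices

## A. Proofs of Propositions 3.1 and 3.2

*Proof of Proposition 3.1.* The pairs with $W_2(\mu,\nu)\ge2\varepsilon$ form a compact subset of $\mathcal P(\mathcal K)^2$. On it, the continuous function $|\Phi(\mu)-\Phi(\nu)|$ is positive, hence bounded away from zero. Since $W_2\le\sqrt D$, some $\Lambda<\infty$ satisfies
$$W_2(\mu,\nu)\le2\varepsilon+\Lambda|\Phi(\mu)-\Phi(\nu)|\qquad\text{for all }\mu,\nu.$$
Following McShane (1934), set
$$\rho(z)=L\varepsilon+\inf_{\nu\in\mathcal S}\big\{F(\nu)+L\Lambda|z-\Phi(\nu)|\big\}.$$
As $F$ is bounded, $\rho$ is finite and $L\Lambda$-Lipschitz. Let $\mu\in\mathcal S$ and $z=\Phi(\mu)$. The choice $\nu=\mu$ gives $\rho(z)\le F(\mu)+L\varepsilon$. Every term of the infimum is at least $F(\mu)-2L\varepsilon$, so $\rho(z)\ge F(\mu)-L\varepsilon$. ∎

*Proof of Proposition 3.2.* Let $z_j$ be the centers of an optimal cover of radius $r$, and fix $r<r'<\sqrt2\varepsilon$. Normalize the functions $(r'-|x-z_j|)_+$ to a Lipschitz partition of unity $(h_j)$ on $\mathcal K$. Use the features $h_j(x)$ and $h_j(x)x$.

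If $\Phi(\mu)=\Phi(\nu)$, then $h_j\mu$ and $h_j\nu$ have the same mass. When it is positive, they also have the same barycenter $\bar x_j$. Independent samples $\xi,\xi'$ from the two normalized measures satisfy
$$\mathbb E|\xi-\xi'|^2=\mathbb E|\xi-z_j|^2+\mathbb E|\xi'-z_j|^2-2|\bar x_j-z_j|^2\le2r'^2.$$
Adding these couplings with their masses gives $W_2(\mu,\nu)\le\sqrt2r'<2\varepsilon$. Now apply Proposition 3.1. ∎

## B. Proof of Lemma 4.1

Let $Q_j$ be multiplication by $q_j$ and let $P_j=-2\mathrm i\,\partial/\partial q_j$, so that $[Q_j,P_l]=2\mathrm i\,\delta_{jl}$.

All our states have Schwartz kernels. Such an operator remains trace class when multiplied by a polynomial in $Q$ and $P$, and its eigenvectors with nonzero eigenvalue are Schwartz functions. This justifies the trace computations here and in Appendices C and D.

**Step 1: Standard facts on Gaussian states.** First let $k=1$, $A=a>1$, and $t=(\sqrt a-1)/(\sqrt a+1)$. Mehler's formula for the orthonormal Hermite functions $\mathsf h_n$ states that
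$$\sum_{n\ge0}t^n\mathsf h_n(u)\mathsf h_n(u')=\frac1{\sqrt{\pi(1-t^2)}}\exp\Big(-\frac{1-t}{1+t}\frac{(u+u')^2}4-\frac{1+t}{1-t}\frac{(u-u')^2}4\Big).$$
Substituting $u=q/(4a)^{1/4}$ shows that $\gamma_a$ has eigenvalues $(1-t)t^n$ in a rescaled Hermite basis. In the same basis, $Q^2/\sqrt a+\sqrt aP^2$ has eigenvalues $4n+2$.

The geometric law $(1-t)t^n$ has mean $\bar n=(\sqrt a-1)/2$. Its entropy is
$$(\bar n+1)\log(\bar n+1)-\bar n\log\bar n=\int_{\bar n}^{\bar n+1}(1+\log y)\,dy=\log\frac e2+\frac12\int_0^1\log(a-w^2)\,dw.$$
Directly from the kernel, $Q$ and $P$ have mean zero, $\operatorname{tr}(Q^2\gamma_a)=a$, and $\operatorname{tr}(P^2\gamma_a)=1$.

For general $A\succ I$, an orthogonal change of variables turns $\gamma_A$ into a tensor product of these states. This gives four facts.

- **(G1)** $\gamma_A$ is an injective state. If an eigenvalue $p$ is drawn with probability $p$, then $\log p$ has finite variance.
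- **(G2)** $\operatorname{tr}(Q_j\gamma_A)=\operatorname{tr}(P_j\gamma_A)=0$, $\operatorname{tr}(Q_jQ_l\gamma_A)=A_{jl}$, and $\operatorname{tr}(P_jP_l\gamma_A)=\delta_{jl}$.
- **(G3)** $-\log\gamma_A=c+Q^\top B_1Q+P^\top B_2P$, for a constant $c$ and positive definite matrices $B_1,B_2$.
- **(G4)** $\operatorname{Ent}(\gamma_A)=k\log\frac e2+\frac12\int_0^1\log\det(A-w^2I)\,dw$.

**Step 2: The error constant.** For the choice of Sec. 4.2,
$$G(w)=\frac1{k+1}\sum_{j=1}^k\frac1{1-w^2\cos^2\theta_j}.$$
This is a right-endpoint Riemann sum, with its last term omitted, for
$$\frac2\pi\int_0^{\pi/2}\frac{d\theta}{1-w^2\cos^2\theta}=\frac1{\sqrt{1-w^2}}.$$
The integrand is nonincreasing and at least one. Hence $\frac12\le G(w)\le(1-w^2)^{-1/2}$, and $G(w)$ tends to the upper bound as $k\to\infty$. Dominated convergence gives $\beta_k\to\frac2\pi\int_{-1}^1dw=4/\pi$.

**Step 3: The entropy.** By (G4) and the matrix determinant lemma,
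$$\operatorname{Ent}(\tau)-\operatorname{Ent}(\gamma_A)=\frac12\int_0^1\log(1+TG(w))\,dw\le\frac12\int_0^1\log\frac{1+T}{\sqrt{1-w^2}}\,dw=\chi.$$
The last equality uses $\int_0^1\log(1-w^2)\,dw=2\log2-2$. ∎

## C. Proof of Lemma 4.2

**Step 1: The measurement.** The state $\bar\sigma=\sum_x\mu_x\sigma_x$ is injective by (G1). Take an orthonormal eigenbasis $(f_j)$ with eigenvalues $p_j>0$, and write all matrices in this basis. Define
$$(E_y)_{jl}=\mu_y(\sigma_y)_{jl}/\sqrt{p_jp_l}.$$
These matrices are positive semidefinite on finitely supported sequences and sum to the identity. They therefore define positive contractions with $\sum_yE_y=I$. In particular, $\Gamma\ge0$ has first marginal $\mu$. Moreover,
$$\Gamma(x,y)=\sum_{j,l}\sqrt{p_jp_l}\,(E_x)_{jl}(E_y)_{lj}.$$
The series converges absolutely, because $\sqrt{p_jp_l}\le(p_j+p_l)/2$ and each row and column of a contraction has norm at most one. So $\Gamma$ is symmetric, and its second marginal is also $\mu$.

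**Step 2: An integral formula for the cost.** Fix a coordinate $i$. Put $s_2=\sum_x\mu_xx_i^2$ and $M=\sum_x\mu_xx_i\sigma_x$. By Step 1,
$$\sum_{x,y}\Gamma(x,y)(x_i-y_i)^2=2\Big(s_2-\sum_{j,l}\frac{|M_{lj}|^2}{\sqrt{p_jp_l}}\Big).\tag{5}$$
We use an elementary identity, of a kind standard in the theory of quantum Fisher information (Petz, 1996):
$$\frac1{\sqrt{p_jp_l}}=\int_{-1}^1\frac1{c_{jl}(w)}\,\frac{dw}{\pi\sqrt{1-w^2}},\qquad c_{jl}(w)=\frac{1+w}2p_l+\frac{1-w}2p_j.\tag{6}$$

**Step 3: An estimator for each weight.** Fix $w\in(-1,1)$ and let $\alpha=(A-w^2I)^{-1}b/G(w)$. Then
$$\alpha^\top b=1,\qquad\alpha^\top(A-w^2I)\alpha=1/G(w).$$
Let $Z=\alpha^\top Q+\mathrm iw\,\alpha^\top P$ act on the $i$-th tensor factor. The commutation relation gives
$$B:=\frac{1+w}2Z^*Z+\frac{1-w}2ZZ^*=(\alpha^\top Q)^2+w^2(\alpha^\top P)^2-2w^2|\alpha|^2.$$
Since $U_s^*QU_s=Q+sb$ and $U_s^*PU_s=P$, (G2) yields
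$$\operatorname{tr}(Z\sigma_x)=x_i,\qquad\operatorname{tr}(B\sigma_x)=x_i^2+\alpha^\top A\alpha-w^2|\alpha|^2=x_i^2+\frac1{G(w)}.$$
Completing a square gives
$$\frac{|M_{lj}|^2}{c_{jl}(w)}\ge2\operatorname{Re}(Z_{jl}M_{lj})-c_{jl}(w)|Z_{jl}|^2.$$
Sum over $l$ and then over $j$. By Parseval's identity,
$$\sum_j\sum_lZ_{jl}M_{lj}=\operatorname{tr}(ZM)=s_2,\qquad\sum_{j,l}c_{jl}(w)|Z_{jl}|^2=\operatorname{tr}(B\bar\sigma)=s_2+\frac1{G(w)}.$$
Consequently,
$$\sum_{j,l}\frac{|M_{lj}|^2}{c_{jl}(w)}\ge s_2-\frac1{G(w)}.$$

**Step 4: Integration.** Integrate the last inequality against the probability density $1/(\pi\sqrt{1-w^2})$. By (6) and Tonelli's theorem, the right side of (5) is at most $\beta_k$. Summing over the $D$ coordinates proves the lemma. ∎

## D. Proof of Lemma 4.3

We use the typical-subspace method of quantum information theory, as in Winter (1999). Write $S_0=\operatorname{Ent}(\gamma_A)$ and $S_1=\operatorname{Ent}(\tau)$.

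**Step 1: Remove large eigenvalues.** The state $\sigma_x$ has the same spectrum as $\gamma_A^{\otimes D}$. Obtain $\sigma_x'$ by replacing every eigenvalue above $e^{-DS_0+D^{3/4}}$ with zero. By (G1) and Chebyshev's inequality, $\|\sigma_x-\sigma_x'\|_1\le CD^{-1/2}$. Since $\operatorname{tr}\sigma_x'\le1$, we also have $\|\sigma_x'\|_2^2\le e^{-DS_0+D^{3/4}}$.

**Step 2: Find a common subspace.** Let $\Pi$ project onto the eigenvectors of $\tau^{\otimes D}$ with eigenvalue at least $e^{-DS_1-D^{3/4}}$. Its rank satisfies $n\le e^{DS_1+D^{3/4}}$. Also $n\ge1$, because the largest eigenvalue of $\tau$ is at least $e^{-S_1}$.

By (G3), $H=-\log\tau=c+Q^\top B_1Q+P^\top B_2P$. Put $\kappa=b^\top B_1b\ge0$. Then
$$U_s^*HU_s=H+2s\,b^\top B_1Q+\kappa s^2.$$
Applying (G2) to both $\tau$ and $\gamma_A$ gives $S_1=\operatorname{tr}(H\tau)=\operatorname{tr}(H\gamma_A)+\kappa T$.

The diagonal of $U_s\gamma_AU_s^*$ in an eigenbasis of $H$ defines a random eigenvalue $\xi_s$ of $H$. It satisfies
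$$\mathbb E\xi_s=S_1+\kappa(s^2-T),$$
$$\operatorname{Var}\xi_s\le\mathbb E(\xi_s-\kappa s^2)^2=\operatorname{tr}\big((H+2s\,b^\top B_1Q)^2\gamma_A\big)\le C(1+s^2).$$
For $|x|^2\le TD$, a sum of independent copies of $\xi_{x_1},\dots,\xi_{x_D}$ thus has mean at most $DS_1$ and variance at most $CD$. Chebyshev's inequality gives
$$\operatorname{tr}\big((I-\Pi)\sigma_x\big)=\mathbb P\Big(\sum_i\xi_{x_i}>DS_1+D^{3/4}\Big)\le CD^{-1/2}.$$

**Step 3: Combine the truncations.** Put $\tilde\sigma_x=\Pi\sigma_x'\Pi$. By Lemma 4.1,
$$n\|\tilde\sigma_x\|_2^2\le e^{D(S_1-S_0)+2D^{3/4}}\le e^{\chi D+2D^{3/4}}.$$
Next, $\sigma_x-\Pi\sigma_x\Pi=(I-\Pi)\sigma_x+\Pi\sigma_x(I-\Pi)$. By the Cauchy–Schwarz inequality, each summand has trace norm at most $\|(I-\Pi)\sigma_x^{1/2}\|_2\le CD^{-1/4}$. Together with Step 1, this gives $\|\sigma_x-\tilde\sigma_x\|_1\le CD^{-1/4}$. ∎

## E. Proof of Lemma 4.4

We use the $M^*$ bound (Vershynin, 2018, Theorem 9.4.2). If $\mathcal T\subset\mathbb R^d$ is bounded and $\mathsf G$ is an $m_0\times d$ standard Gaussian matrix, then
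$$\mathbb E\operatorname{diam}(\mathcal T\cap\ker\mathsf G)\le\frac{C_0}{\sqrt{m_0}}\,\mathbb E\sup_{u\in\mathcal T}\langle g,u\rangle,$$
where $g$ is a standard Gaussian vector and $C_0$ is an absolute constant.

**Step 1: The features.** Translate $Y$ so that $|x|\le R$ on $Y$. Consider the real Euclidean space of $(D+2)$-tuples of self-adjoint operators on the range of $\Pi$, with the Hilbert–Schmidt inner product. In it, define
$$u_x=\Big(\tilde\sigma_x,\ \frac{|x|^2}{R^2}\tilde\sigma_x,\ \frac{x_1}R\tilde\sigma_x,\dots,\frac{x_D}R\tilde\sigma_x\Big).$$
By Lemma 4.3, $\|u_x\|^2\le3e^{\chi D+2D^{3/4}}/n$. For $\mathcal T=\operatorname{conv}\{\pm u_x:x\in Y\}$, the Gaussian maximal inequality gives
$$\mathbb E\sup_{u\in\mathcal T}\langle g,u\rangle\le\sqrt{2\log(2|Y|)}\,\max_x\|u_x\|.$$
By the choice of $m_0$, some $\mathsf G$ has $\operatorname{diam}(\mathcal T\cap\ker\mathsf G)\le C/(D\sqrt n)$. Fix it and set $\psi(x)=\mathsf Gu_x$.

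Suppose $\int\psi\,d\mu=\int\psi\,d\nu$, and put $u=\sum_x(\nu_x-\mu_x)u_x$. Both $u/2$ and $0$ lie in $\mathcal T\cap\ker\mathsf G$. Hence
$$\|u\|\le C/(D\sqrt n).\tag{7}$$

**Step 2: Transport $\nu$ with the measurement of $\mu$.** Let $(E_y)$ be given by Lemma 4.2 for $\mu$. Then $\nu_x\operatorname{tr}(\sigma_xE_y)$ is a coupling of $\nu$ with a probability measure $\mu'$ on $Y$. Its quadratic cost is $\sum_x\nu_x\operatorname{tr}(\sigma_xK_x)$, where
$$K_x=\sum_y|x-y|^2E_y,\qquad0\preceq K_x\preceq4R^2I.$$
Expanding the square shows that $\operatorname{tr}(\tilde\sigma_xK_x)=\langle u_x,\Xi\rangle$, where
$$\Xi=\Big(\sum_y|y|^2\,\Pi E_y\Pi,\ \ R^2\Pi,\ \ \Big(-2R\sum_yy_i\,\Pi E_y\Pi\Big)_{i=1}^D\Big).$$
Each component has rank at most $n$ and operator norm at most $2R^2$, so $\|\Xi\|\le2R^2\sqrt{(D+2)n}$. By (7) and Lemma 4.3,
$$\Big|\sum_x(\nu_x-\mu_x)\operatorname{tr}(\sigma_xK_x)\Big|\le\|u\|\,\|\Xi\|+8R^2\max_x\|\sigma_x-\tilde\sigma_x\|_1\le CD^{3/4}.$$
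Lemma 4.2 bounds $\sum_x\mu_x\operatorname{tr}(\sigma_xK_x)$ by $\beta_kD$. Therefore $W_2(\nu,\mu')^2\le\beta_kD+CD^{3/4}$.

**Step 3: Compare $\mu'$ with $\mu$.** For $J\subset\operatorname{supp}\mu$, let $E_J=\sum_{y\in J}E_y$, so that $0\preceq E_J\preceq I$. The second marginal of $\Gamma$ is $\mu$, and hence
$$|\mu'(J)-\mu(J)|=\Big|\sum_x(\nu_x-\mu_x)\operatorname{tr}(\sigma_xE_J)\Big|\le\sqrt n\,\|u\|+2\max_x\|\sigma_x-\tilde\sigma_x\|_1\le CD^{-1/4}.$$
So $\mu$ and $\mu'$ can be coupled to agree outside an event of probability at most $CD^{-1/4}$. As $\operatorname{diam}Y\le2R$, this gives $W_2(\mu,\mu')^2\le CD^{3/4}$. The triangle inequality now yields $W_2(\mu,\nu)\le\sqrt{\beta_kD}+CD^{3/8}$. ∎

## F. Proof of Lemma 4.5

The sets $\mathcal A_n$ are compact, contain $0$, and satisfy $\mathcal A_n+\mathcal A_{n'}=\mathcal A_{n+n'}$. We combine the bisection argument of Hobby and Rice (1965) with repeated halving, in the spirit of Stromquist and Woodall (1985).

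**Step 1: If $u\in\mathcal A_{3m}$, then $u/2\in\mathcal A_{2m}$.** Write $u=\sum_{i=1}^{3m}(\phi(a_i)-\phi(a_i'))$. Define a continuous path $c:[0,3m]\to\mathbb R^m$ by $c(0)=0$ and
$$c(i-1+s)=c(i-1)+\phi\big(a_i'+s(a_i-a_i')\big)-\phi(a_i'),\qquad0\le s\le1.$$
Then $c(3m)=u$, and every increment of $c$ within an interval $[i-1,i]$ belongs to $\mathcal A_1$.

For a unit vector $z\in\mathbb R^{m+1}$, put $s_j=3m\sum_{i\le j}z_i^2$ and
$$f(z)=\sum_{j=1}^{m+1}\operatorname{sign}(z_j)\big(c(s_j)-c(s_{j-1})\big).$$
The map $f$ is odd. It is continuous because the $j$-th increment tends to zero with $z_j$. By the Borsuk–Ulam theorem it has a zero. At that zero, the positive intervals and the negative intervals each have total increment $u/2$.

Cutting these intervals at the integers leaves at most $4m$ pieces. One sign has at most $2m$ of them, so $u/2\in\mathcal A_{2m}$.

**Step 2: Binary expansion.** We prove the claim for $t\in[0,1)^m\cap2^{-l}\mathbb Z^m$ by induction on $l$. For $l=0$ we have $t=0$. For $l\ge1$, write $t=(d+t')/2$ with $d\in\{0,1\}^m$ and $t'\in[0,1)^m\cap2^{-(l-1)}\mathbb Z^m$. By the induction hypothesis,
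$$2\sum_jt_je_j=\sum_jd_je_j+\sum_jt_j'e_j\in\mathcal A_m+\mathcal A_{2m}=\mathcal A_{3m}.$$
Step 1 completes the induction. These vectors $t$ are dense in $[0,1]^m$ and $\mathcal A_{2m}$ is closed, so the claim holds for all $t$. ∎

## G. Limitations and Future Work

**Limitations.** The results concern latent width only. We do not bound the cost of computing the encoder or decoder. The term $\eta_D$ is not explicit, so Proposition 3.2 is the explicit bound to use in a given dimension. Theorems 1 and 2 do not determine the exponential dependence on $D$. Indeed, by the result of Zubrilina (2026), their exponential bases differ, so at least one of them can be improved.

**Future Work.**

(i) *The exact base.* Is $m^*V_\varepsilon\le e^{o(D)}\Delta_D$ for large $N$, or is encoding exponentially harder than packing?

(ii) *Structured encoders.* It would be useful to know whether explicit features with small network representations attain the width (2).
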